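# Cost Aware Identification with Unknown Economies of Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence identification in Gaussian bandits when the price of a pull depends on what has already been bought. The total cost is an unknown function of the sample counts with diminishing marginal prices, and the agent sees only noisy payments for its own pulls. The model includes set-up fees, volume discounts and savings shared between arms. We first characterize the cost of an optimal agent that knows all prices. We then give a square-root rule, *Chernoff Ledger* ($\mathsf{CL}$), which solves no allocation problem and asymptotically pays at most $4/3$ times that cost. The guarantee is uniform over cost functions and holds for any number of arms. It covers best arm identification, top-$k$ selection, ranking and combinatorial identification. No algorithm has a smaller ratio over this class, even with exponentially many free price quotes. For constant prices, $\mathsf{CL}$ is asymptotically optimal. For costs growing with degree $q$, it attains the optimal ratio $(1-q(q+1)^{-1-1/q})^{-1}$ without knowing $q$. We also show that the worst-case ratio of Chernoff Overlap with $K$ arms is $\sqrt{K-1}/4+O(1)$, which answers a question of Kanarios, Zhang and Ying for Gaussian rewards.

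## 1 Introduction

In best arm identification (BAI), an agent samples $K$ reward distributions until it can name the largest mean with error probability at most $\delta$. Kanarios, Zhang and Ying (2024) attach an unknown cost distribution to each arm and minimize the money spent. Their algorithm $\mathsf{CTAS}$ is optimal as $\delta\to0$, but it solves an allocation problem in every round. Their simpler algorithm, Chernoff Overlap ($\mathsf{CO}$), follows a square-root rule and is optimal for two Gaussian arms. They leave its suboptimality for more arms open.

That theory charges the same mean price for the thousandth prototype as for the first. In manufacturing, clinical trials and advertising, prices usually fall with volume, and one candidate may benefit from equipment bought for another.

**Unknown Economies of Scale:** A constant price can be learned from a negligible fraction of the samples, so ignorance of it costs nothing to first order. A discount is discovered only by paying enough to reach it. By then the agent may have bought samples of other arms that the discount makes unnecessary. Even with known prices, the allocation problem is no longer convex. We ask two questions: (1) how much must an agent lose by not knowing the prices, and (2) can a simple rule attain that limit?

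**Our Contributions:** The optimal ratio is $4/3$, and a square-root rule attains it.

- Theorem 1 bounds the cost of every algorithm from below, including algorithms that know the prices.
- Theorem 4, the main result, shows that $\mathsf{CL}$ is within $4/3+o(1)$ of this bound for every cost function with diminishing prices. It is within $1+o(1)$ for constant prices. The theorem also covers prices that rise polynomially.
- Theorems 2 and 3 show that these constants cannot be improved.
- Theorem 5 determines the worst-case ratio of $\mathsf{CO}$ up to an additive $3/2$.

| Algorithm | Allocation solver | Constant prices | Diminishing prices |
|---|---|---|---|
| $\mathsf{CTAS}$ | every round | $1$ | not analyzed |
| $\mathsf{CO}$ | none | $\sqrt{K-1}/4+O(1)$ | $\Omega(\sqrt K)$ |
| $\mathsf{CL}$ | none | $1$ | $4/3$ |

*Table 1: Worst-case ratio to the optimal cost as $\delta\to0$, for Gaussian BAI.*

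### 1.1 Related Work

**Identification with Costs:** Sharp fixed-confidence theory goes back to Chernoff (1959) and Garivier and Kaufmann (2016). Arm-dependent costs also appear in Chan and Lai (2006) and in Qin and Russo (2024), who obtain optimal top-two rules for cost functions of known form. Later work treats pairwise questions and free arms (Wu et al., 2025), other feedback models (Gharat et al., 2026; Zeng et al., 2026), and resource budgets (Li and Cheung, 2026). In these models the mean price of an action does not change with use. The gap-entropy theorems of Aronow et al. (2026) and Yao et al. (2026) concern unit prices at moderate confidence and are complementary to our results.

**Sampling Rules:** Information-directed selection (You et al., 2023; Qin and You, 2023) chooses among the arms of a comparison in proportion to their contributions to its variance. Qin and Russo (2024) give a cost-weighted form. We use the same proportions to divide money, with bookkeeping similar to the Landlord caching rule (Young, 2002). Our contribution is the sharp analysis under changing prices, where there need not be a limiting allocation.

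**Submodular Covering:** Koufogiannakis and Young (2013) give a $d$-approximation for submodular costs and arbitrary covering constraints on at most $d$ variables each; see also Iwata and Nagano (2009). For our allocation problem with known means, their factor is $2$ for BAI and can be $K$ for combinatorial questions. We obtain $4/3$ in all cases. Theorem 2 uses the hidden random set technique of Svitkina and Fleischer (2011) and Goel et al. (2009).

**Price of Anarchy:** Our constants equal the price of anarchy of selfish routing with latencies of degree $q$ (Roughgarden and Tardos, 2002; Roughgarden, 2003). The scalar maximization in Lemma 5 is the one used in that literature (Correa et al., 2008). Those arguments start from an equilibrium inequality. Samples cannot be returned, so our final allocation need not satisfy one. Lemma 4 replaces it by an inequality along the whole run.

## 2 Preliminaries

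There are $K$ arms. Pulls of arm $a$ return independent $\mathcal N(\mu_a,1)$ rewards. We write $\boldsymbol N(t)$ for the vector of counts after $t$ pulls, $\hat{\boldsymbol\mu}(t)$ for the empirical means, and $\boldsymbol e_a$ for a coordinate vector.

**Assumption 1 (Polyhedral Question).** There are finitely many answers $i$. Answer $i$ is correct on the nonempty set
$$\Theta_i=\{\boldsymbol\lambda\in\mathbb R^K:\ \boldsymbol v_j\cdot\boldsymbol\lambda>b_j\text{ for all }j\in\mathcal H_i\},$$
where $\mathcal H_i$ is a finite set of *comparisons* with $\boldsymbol v_j\ne0$. The sets $\Theta_i$ are disjoint and their union is dense. For every answer $i$ and arm $a$, some $j\in\mathcal H_i$ has $v_{ja}\neq0$.

For BAI, the comparisons of answer $i$ are $\lambda_i-\lambda_a>0$ for $a\ne i$. Top-$k$ selection, ranking and thresholding also qualify. So does finding the set of largest total mean in any family where each arm belongs to some, but not all, of the sets.

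For $q>0$, let $\mathcal F_q$ consist of the functions $F(\boldsymbol x)=f(x_1^q,\dots,x_K^q)$ on $[0,\infty)^K$ such that $f$ is continuous and nondecreasing, $f(\boldsymbol 0)=0$, and
$$f(\boldsymbol y+h\boldsymbol e_a)-f(\boldsymbol y)\ \text{ is nonincreasing in every coordinate of }\boldsymbol y,\quad\text{for all }a\text{ and }h>0 .$$
The main case is $\mathcal F_1$, the monotone DR-submodular functions, for which buying samples never raises a price. It contains linear costs and is closed under sums and under composition with continuous nondecreasing concave functions vanishing at zero. For example, $\min\{1,\sum_{a\in S}x_a\}$ is a set-up fee shared by the arms in $S$. Taking $q>1$ also permits prices that rise polynomially.

For $F\in\mathcal F_q$, the map $s\mapsto f(s\boldsymbol y)$ has diminishing increments and is therefore concave. Hence
$$F(s\boldsymbol x)\le s^qF(\boldsymbol x)\qquad(s\ge1).\tag{1}$$

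**Assumption 2 (Prices).** There are $F\in\mathcal F_q$ and $B\ge1$ such that pulling arm $a$ at counts $\boldsymbol N$ has price $p=F(\boldsymbol N+\boldsymbol e_a)-F(\boldsymbol N)$. Given the past and the chosen arm, the observed cost $C_t$ has mean $p$, lies in $[0,Bp]$, is independent of the reward, and has a law that does not depend on $\boldsymbol\mu$.

Costs are *noiseless* if $C_t=p$. The cost model of Kanarios et al., with costs in $[\ell,1]$, is the case $F(\boldsymbol x)=\sum_ac_ax_a$ and $B=1/\ell$.

**Problem Formulation:** An algorithm consists of a sampling rule, a stopping time $\tau_\delta$ and a decision rule, and may be randomized. Its cumulative cost is $J(t)=\sum_{s\le t}C_s$. Conditioning on the past at each pull gives
$$\mathbb E[J(\tau_\delta)]=\mathbb E[F(\boldsymbol N(\tau_\delta))].\tag{2}$$

**Definition 1.** An algorithm is $\delta$-PAC if, for every $\boldsymbol\mu\in\bigcup_i\Theta_i$ and every cost model under consideration, it stops almost surely and errs with probability at most $\delta$.

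Fix $\boldsymbol\mu\in\Theta_{i^*}$ and write $L=\log(1/\delta)$. Constants in $O(\cdot)$, and the meaning of "small $\delta$", may depend on the question, $\boldsymbol\mu$, $q$ and $B$. Except in the discussion of $\mathsf{CO}$, they never depend on $F$.

## 3 Lower Bound

For an allocation $\boldsymbol m\in[0,\infty)^K$, let $V_j(\boldsymbol m)=\sum_{a:\,v_{ja}\ne0}v_{ja}^2/m_a$, with $1/0=\infty$. For $j\in\mathcal H_{i^*}$, put $\Delta_j=\boldsymbol v_j\cdot\boldsymbol\mu-b_j$ and define
$$I_j(\boldsymbol m)=\frac{\Delta_j^2}{2V_j(\boldsymbol m)},\qquad I(\boldsymbol m)=\min_{j\in\mathcal H_{i^*}}I_j(\boldsymbol m).$$
The information $I(\boldsymbol m)$ equals $\inf_{\boldsymbol\lambda\notin\Theta_{i^*}}\sum_am_a(\mu_a-\lambda_a)^2/2$. It is nondecreasing and homogeneous of degree one. Every arm appears in some comparison, so there is $\gamma>0$ with
$$m_a\ge\gamma I(\boldsymbol m)\qquad\text{for all }a\text{ and }\boldsymbol m.\tag{3}$$
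Our benchmark is the cost of the cheapest sufficiently informative allocation:
$$\mathrm{OPT}_\delta(F)=\inf\{F(\boldsymbol m):I(\boldsymbol m)\ge L\}.$$
For BAI with constant prices, it equals $T^*(\boldsymbol\mu)L$ in the notation of Kanarios et al.

**Theorem 1.** For every $F\in\mathcal F_q$ and every $\delta$-PAC algorithm, even one that knows the cost model,
$$\mathbb E[J(\tau_\delta)]\ge\bigl(1-O(L^{-1/4})\bigr)\mathrm{OPT}_\delta(F).$$

Bounds on expected counts do not suffice here, because $F$ is nonlinear. Appendix A shows that the realized counts must be informative with high probability.

**The Constant $\rho_q$:** An agent that does not know $F$ must pay more. Define
$$z_q=(q+1)^{-1/q},\qquad \rho_q=\frac1{1-z_q+z_q^{q+1}}=\frac1{1-q(q+1)^{-1-1/q}} .$$
Thus $\rho_1=4/3$ and $\rho_2\approx1.63$.

**Theorem 2.** Let $q,\epsilon>0$. There is $c>0$ such that the following holds for all large $K$. Let the question be the sign of $\sum_a\mu_a$, and let $\boldsymbol\mu=\boldsymbol 1$. For small $\delta$ and every $\delta$-PAC algorithm, some $F\in\mathcal F_q$ with noiseless costs satisfies
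$$\mathbb E[J(\tau_\delta)]\ge(\rho_q-\epsilon)\,\mathrm{OPT}_\delta(F)>0.$$
This remains true if the algorithm may evaluate $F$ for free at $e^{cK}$ adaptively chosen points.

The cost function here is fixed before the run. Since $\rho_q\to\infty$ as $q\to\infty$, a ratio independent of the question requires some restriction on price growth. The same constants already arise in BAI with separable costs, meaning $F(\boldsymbol x)=\sum_aF_a(x_a)$.

**Theorem 3.** Consider BAI with noiseless costs.

(a) Let $K=2$. Suppose a family of $\delta$-PAC algorithms has $\mathbb E[J(\tau_\delta)]/\mathrm{OPT}_\delta(F)\to1$ for every $F=c_1x_1^q+c_2x_2^q$ with $c_1,c_2\in(0,1]$. Then its worst-case ratio over separable $F\in\mathcal F_q$ is at least $\rho_q-o(1)$.

(b) Let $K\ge2$ and $\boldsymbol\mu$ be arbitrary. There is a linear cost under which every $\delta$-PAC algorithm has the following property with probability $1-o(1)$. Some separable $F'\in\mathcal F_1$ produces exactly the same run and satisfies $J(\tau_\delta)\ge(4/3-o(1))\mathrm{OPT}_\delta(F')$.

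## 4 A Low Complexity Algorithm with Optimal Ratio

For $\delta\le1/e$, set
$$n_0=\lceil L^{3/4}\rceil,\qquad n_1=\lceil L^2\rceil,\qquad \beta(\boldsymbol N)=\Bigl(1+\frac1{n_0}\Bigr)\Bigl(L+\frac12\sum_a\log(1+N_a)\Bigr).$$

> **Algorithm 1: Chernoff Ledger ($\mathsf{CL}$)**
>
> Pull each arm $n_0$ times and set every balance $D_a$ to zero. Then repeat:
>
> 1. Choose $\hat\imath$ with $\hat{\boldsymbol\mu}$ in the closure of $\Theta_{\hat\imath}$. Choose $j\in\mathcal H_{\hat\imath}$ minimizing $Z_j=(\boldsymbol v_j\cdot\hat{\boldsymbol\mu}-b_j)^2/(2V_j(\boldsymbol N))$.
> 2. If $Z_j>\beta(\boldsymbol N)$, stop and return $\hat\imath$.
> 3. Let $S=\{a:v_{ja}\ne0,\ N_a<n_1\}$. If $S$ is empty, pull a least-pulled arm and return to step 1.
> 4. Let $y=\min_{a\in S}D_a/v_{ja}^2$, attained at $a'$. Subtract $yv_{ja}^2$ from $D_a$ for each $a\in S$.
> 5. Pull $a'$ and observe its cost $C$. Set $D_{a'}=N_{a'}C$, using the updated count.

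The algorithm is not given $F$, $q$ or $B$.

**Sampling Rule:** In BAI, step 1 finds the empirical leader and its closest challenger. The arm with the smaller balance is pulled, and that balance is deducted from both. A round takes $O(K)$ operations. With two arms and constant prices, the rule equalizes the totals $\sum_{k\le N_a}kc_a\approx c_aN_a^2/2$, which is the square-root rule. With more arms, the leader's balance is paid down in every comparison, whereas $\mathsf{CO}$ samples it as though it had a single rival.

**Forced Exploration:** The first $n_0$ pulls make the mean estimates accurate. By (3), the benchmark must also buy them when $\delta$ is small. The cap $n_1$ prevents a free arm from being pulled forever. The fallback in step 3 is used only when the estimates are inaccurate.

**Stopping Rule and Decision Rule:** We use Chernoff's statistic with a threshold from the method of mixtures (Robbins, 1970).

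**Proposition 1 ($\delta$-PAC).** $\mathsf{CL}$ is $\delta$-PAC for every $\delta\le1/e$.

**Theorem 4 (Expected Upper Bound).** Under Assumptions 1 and 2, for every $q>0$ and uniformly over $F\in\mathcal F_q$, $\mathsf{CL}$ satisfies
$$\mathbb E[J(\tau_\delta)]\le\bigl(\rho_q+O(L^{-1/4}\log L)\bigr)\,\mathrm{OPT}_\delta(F).$$
If $F(\boldsymbol x)=\sum_ac_ax_a^q$ with $c_a\ge0$, the bound holds with $1$ in place of $\rho_q$. With noiseless costs, both bounds hold for $J(\tau_\delta)$ itself, for all such $F$ simultaneously, on one event of probability $1-o(1)$ determined by the arms' reward sequences.

These three assertions match Theorem 2, Theorem 3(a) and Theorem 3(b), respectively.

The proof is in Appendix B. For $q=1$ it compares the run with an arbitrary allocation $\boldsymbol m$ satisfying $I(\boldsymbol m)\ge L$, and has three steps, each valid up to lower-order terms.

1. The ledger divides each unit of money so that the spending-weighted average of $N_a/m_a$ is at most $I(\boldsymbol N)/L$.
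2. Averaged over all the money spent, $I(\boldsymbol N)/L$ is at most $1/2$. This step uses both diminishing prices and the choice of the weakest comparison.
3. The amount spent on arm $a$ beyond $m_a$ pulls is at most half of its spending weighted by $N_a/m_a$.

So at most a quarter of the bill goes to samples that $\boldsymbol m$ does not buy. The remaining samples cost at most $F(\boldsymbol m)$.

**Remark 1.** Known unequal variances are handled by rescaling the arms. The proofs of Proposition 1 and Theorem 4 apply unchanged to $1$-sub-Gaussian rewards, with the same Gaussian benchmark.

## 5 The Suboptimality Gap of Chernoff Overlap

Return to BAI with constant mean costs $c_a>0$. Let arm 1 be best, and write $\Delta_a=\mu_1-\mu_a$ and $\sigma_a=\sqrt{c_a}$. The algorithm $\mathsf{CO}$ pulls the active arm with smallest $\sigma_aN_a$. It eliminates an arm when its Chernoff statistic against the empirical leader exceeds a threshold $L+O(\log t)$, and stops when one arm remains.

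**Theorem 5.** For Gaussian rewards, $\mathsf{CO}$ satisfies, almost surely,
$$\frac{J(\tau_\delta)}L\to T_{\mathsf{CO}}=\sigma_1\max_{a\ne1}s_a+\sum_{a\ne1}\sigma_as_a,\qquad s_a=\frac{2(\sigma_1+\sigma_a)}{\Delta_a^2}.$$
For every $K\ge2$,
$$\frac{\sqrt{K-1}}4+\frac12\ \le\ \sup_{\boldsymbol\mu,\boldsymbol c}\frac{T_{\mathsf{CO}}}{T^*(\boldsymbol\mu)}\ \le\ \frac{\sqrt{K-1}}4+2 .$$

The proof is in Appendix C. The hard instance has one expensive best arm and many cheap rivals.

## 6 Conclusion

Unknown economies of scale cost a factor of exactly $4/3$ in the worst case over polyhedral Gaussian identification problems. One square-root rule attains this factor and loses nothing to first order when prices are constant. The results are asymptotic in $\delta$, and their remainders depend on $K$ and $\boldsymbol\mu$. We have not determined the optimal ratio for other exponential families. For BAI alone, we also leave open the best ratio against cost functions fixed in advance when optimality at constant prices is not required.

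## A Proofs of the Lower Bounds

Throughout the appendix, $\tau=\tau_\delta$ and $\eta=L^{-1/4}$. We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$.

### A.1 Proof of Theorem 1

**Lemma 1.** Uniformly over algorithms that are $\delta$-PAC under the cost model in force,
$$\mathbb P_{\boldsymbol\mu}\bigl(I(\boldsymbol N(\tau))\le(1-3\eta)L\bigr)=O(\eta).$$

**Proof of Theorem 1.** Outside the event in Lemma 1, the allocation $\boldsymbol N(\tau)/(1-3\eta)$ has information at least $L$. By (1), $F(\boldsymbol N(\tau))\ge(1-3\eta)^q\,\mathrm{OPT}_\delta(F)$. Take expectations and apply (2). ∎

**Proof of Lemma 1.** Let $E$ be the event that the algorithm stops and returns $i^*$.

*One alternative.* Suppose $\boldsymbol v_j\cdot\boldsymbol\lambda\le b_j$ for some $j\in\mathcal H_{i^*}$. By density, $\boldsymbol\lambda$ is a limit of instances with other answers. For each $t$, the probability $\mathbb P_{\boldsymbol\lambda}(E,\tau\le t)$ is continuous in $\boldsymbol\lambda$. Hence $\mathbb P_{\boldsymbol\lambda}(E)\le\delta$.

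Let $\Lambda_t$ be the log-likelihood ratio of $\boldsymbol\mu$ to $\boldsymbol\lambda$, to which the costs contribute nothing. Let $\Gamma_t(\boldsymbol\lambda)=\sum_aN_a(t)(\mu_a-\lambda_a)^2/2$. Under $\boldsymbol\mu$, the process $\exp(s\Lambda_t-s(1+s)\Gamma_t)$ is a martingale. Take $s=\eta/4$ and $x=(1-\eta/2)L$. A change of measure on $\{\Lambda_\tau\le x\}$ and Ville's inequality on its complement give
$$\mathbb P_{\boldsymbol\mu}\bigl(E,\ \Gamma_\tau(\boldsymbol\lambda)\le(1-\eta)L\bigr)\le\delta e^x+e^{-sx+s(1+s)(1-\eta)L}\le e^{-\eta L/2}+e^{-\eta^2L/16}.\tag{4}$$

*A finite family of alternatives.* Suppose $I_j(\boldsymbol N)\le(1-3\eta)L$, where $\boldsymbol N=\boldsymbol N(\tau)$. There is a probability vector $\boldsymbol w$ on the support of $\boldsymbol v_j$ with
$$\sum_{a:\,v_{ja}\neq0}N_aw_a^2/v_{ja}^2=1/V_j(\boldsymbol N).$$
Indeed, take $w_a\propto v_{ja}^2/N_a$, or put all the mass on an unsampled arm of the support if there is one.

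Let $M=\lceil K/\eta\rceil$ and $k_a=\lfloor(M+K)w_a\rfloor$. Then $\sum_ak_a\ge M$ and $k_a/M\le(1+\eta)w_a$. Set $\lambda_a=\mu_a-\Delta_jk_a/(Mv_{ja})$ on the support and $\lambda_a=\mu_a$ elsewhere. We obtain $\boldsymbol v_j\cdot\boldsymbol\lambda\le b_j$ and
$$\Gamma_\tau(\boldsymbol\lambda)\le(1+\eta)^2I_j(\boldsymbol N)\le(1-\eta)L .$$
These alternatives belong to a deterministic family of size at most $|\mathcal H_{i^*}|(M+K+1)^K$, which is polynomial in $L$. Sum (4) over the family and add $\mathbb P_{\boldsymbol\mu}(E^c)\le\delta$. ∎

### A.2 Proof of Theorem 2

Rescale allocations by $x_a=Km_a/(2L)$. Then $I(\boldsymbol m)=L/(K^{-1}\sum_a1/x_a)$. Write $z=z_q$ and fix a small $\zeta>0$. Let $A$ contain each arm independently with probability $z$, and define
$$\Phi(\boldsymbol x)=\frac1K\sum_a\min\{x_a,1/\zeta\}^q,\qquad\Phi_A(\boldsymbol x)=\frac1K\sum_{a\in A}\min\{x_a,1/\zeta\}^q,$$
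$$F_0=\min\{1,\Phi\},\qquad F_A=\min\bigl\{1,\ \Phi_A+\min\{\Phi-\Phi_A,\ 1-z+2\zeta\}\bigr\}.$$
Both $F_0$ and $F_A$ are built from the $x_a^q$ by nonnegative sums and truncations, so they belong to $\mathcal F_q$.

*The benchmark is small.* With probability tending to one as $K\to\infty$, we have $|A|/K<z+\zeta$. In that case, take $x_a=z+\zeta$ on $A$ and $x_a$ sufficiently large elsewhere. This allocation has information at least $L$, so
$$\mathrm{OPT}_\delta(F_A)\le(z+\zeta)^{q+1}+1-z+2\zeta.\tag{5}$$

*The algorithm does not find $A$.* Call $\boldsymbol x$ *balanced* if $\Phi_A(\boldsymbol x)\ge z\Phi(\boldsymbol x)-\zeta$. Put $c=\zeta^{2+2q}$. By Hoeffding's inequality, a fixed point is unbalanced with probability at most $e^{-2cK}$. At a balanced point,
$$\Phi_A+1-z+2\zeta\ge z\Phi+1-z\ge\min\{1,\Phi\},$$
and therefore $F_A=F_0$.

Run the algorithm under $F_0$, independently of $A$. Let $T$ be the first time at which it stops or $\Phi\ge1$. For large $K$, we have $\Phi(\boldsymbol x(T))\le1+\zeta^{-q}/K\le1+\zeta$. Except with probability $(e^{cK}+1)e^{-2cK}$, the point $\boldsymbol x(T)$ and all freely evaluated points are balanced. Then
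$$(\Phi-\Phi_A)(\boldsymbol x(T))\le(1-z)(1+\zeta)+\zeta\le1-z+2\zeta .$$
Since $\Phi-\Phi_A$ is nondecreasing, $F_A=F_0$ along the entire path up to $T$. With the same rewards and random seed, the run under $F_A$ is thus identical up to $T$ and pays at least $F_0(\boldsymbol x(T))$.

*The bill is large.* By Lemma 1, for small $\delta$ the run under $F_0$ has $K^{-1}\sum_a1/x_a(\tau)\le1+\zeta$ with probability $1-O(\eta)$. The average of $1/\min\{x_a(\tau),1/\zeta\}$ is then at most $1+2\zeta$. Jensen's inequality gives $\Phi(\boldsymbol x(\tau))\ge(1+2\zeta)^{-q}$. Whether or not $T=\tau$, it follows that $F_0(\boldsymbol x(T))\ge(1+2\zeta)^{-q}$.

For large $K$ and then small $\delta$, all these events hold together with probability at least $1-\zeta$. By (5), the average over $A$ of $\mathbb E[J(\tau)]/\mathrm{OPT}_\delta(F_A)$ is at least
$$\frac{(1-\zeta)(1+2\zeta)^{-q}}{(z+\zeta)^{q+1}+1-z+2\zeta}.$$
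This tends to $\rho_q$ as $\zeta\to0$, and some fixed $A$ attains at least the average. ∎

### A.3 Proof of Theorem 3

Let arms 1 and 2 have the two largest means, with gap $\Delta$. Rescale by $x_a=\Delta^2N_a/(2L)$, and measure costs in units of $(2L/\Delta^2)^q$. By Lemma 1, with probability $1-o(1)$,
$$1/x_1(\tau)+1/x_2(\tau)\le1+o(1).\tag{6}$$

(a) Write $z=z_q$, and take $c_1=z^{q+1}$ and $c_2=(1-z)^{q+1}$. The cost is strictly convex in $(1/x_1,1/x_2)$. Subject to $1/x_1+1/x_2\le1$, its unique minimizer is $\boldsymbol x^*=(1/z,1/(1-z))$, and its value there is $1$.

By (6), the realized cost is at least $1-o(1)$ with probability $1-o(1)$. Its mean tends to $1$ by hypothesis, so it tends to $1$ in probability. Compactness and uniqueness give $\boldsymbol x(\tau)\to\boldsymbol x^*$ in probability. In particular, the spending on arm 2 tends to $1-z$.

For $\zeta>0$, let $F'=c_1x_1^q+\min\{c_2x_2^q,\,1-z+\zeta\}$. With probability $1-o(1)$, the run under $F'$ is the same, so its expected cost is at least $1-o(1)$. Letting $x_1\downarrow1$ and $x_2\to\infty$ shows that $\mathrm{OPT}_\delta(F')\le z^{q+1}+1-z+\zeta$. Now let $\zeta\to0$.

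(b) Take $q=1$ and $F=x_1+x_2$. By (6), the bill $s=x_1(\tau)+x_2(\tau)$ is at least $4-o(1)$. Obtain $F'$ by capping the cost of the less sampled of these two arms at its final value. The run is unchanged. Send the count of the other arm down to $x=1$ and all remaining counts to infinity. This gives $\mathrm{OPT}_\delta(F')\le s/2+1$, and $s/(s/2+1)\ge4/3-o(1)$. ∎

## B Proofs for Chernoff Ledger

Let the pulls of arm $a$ read successive entries of a fixed i.i.d. reward sequence, whose first $k$ entries have mean $\hat\mu_{a,k}$. Ville's inequality, applied to $\exp(\pm xk(\hat\mu_{a,k}-\mu_a)-kx^2/2)$, gives
$$\mathbb P\bigl(\exists a,\ \exists k\ge n:\ |\hat\mu_{a,k}-\mu_a|>x\bigr)\le2Ke^{-nx^2/2}.\tag{7}$$

### B.1 Proof of Proposition 1

Average the martingale $\exp\sum_a\bigl(\xi_aN_a(\hat\mu_a-\mu_a)-\xi_a^2N_a/2\bigr)$ over independent standard normal $\xi_a$. The result is
$$\prod_a(1+N_a)^{-1/2}\exp\frac{N_a^2(\hat\mu_a-\mu_a)^2}{2(1+N_a)}.$$
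By Ville's inequality, with probability at least $1-\delta$ we have $\sum_aN_a(\hat\mu_a-\mu_a)^2/2\le\beta(\boldsymbol N)$ at all times after initialization. If $\hat\imath\ne i^*$, some $j\in\mathcal H_{\hat\imath}$ satisfies $\boldsymbol v_j\cdot\boldsymbol\mu\le b_j\le\boldsymbol v_j\cdot\hat{\boldsymbol\mu}$. Cauchy–Schwarz gives $Z_j\le\sum_aN_a(\hat\mu_a-\mu_a)^2/2$. So on this event the algorithm never returns a wrong answer.

For termination, let $x_0=\min_{j\in\mathcal H_{i^*}}\Delta_j/(2\|\boldsymbol v_j\|_1)$. Let $\nu$ be the least $n$ such that $|\hat\mu_{a,k}-\mu_a|\le x_0$ for all $a$ and all $k\ge n$. By (7), $\nu$ has an exponential tail.

Fix an integer $n\ge\max\{\nu,n_1\}$. An arm with count $n$ can be pulled only in step 3. Thus no count exceeds $n$ before a round begins with $\boldsymbol N=n\boldsymbol 1$. In that round $\hat\imath=i^*$, every $Z_j$ is at least $nI(\boldsymbol 1)/4$, and $\beta\le2\sqrt n+K\log(1+n)$. The algorithm therefore stops if $n\ge n_*$, for a constant $n_*$ independent of $\delta$. Hence
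$$\max_aN_a(\tau)\le\bar n:=\max\{\nu,n_1,n_*\}<\infty\quad\text{almost surely}.\tag{8}$$
∎

### B.2 Cost Decomposition

We first assign each arm the cost curve that it experienced during the run. Let $\boldsymbol N^{a,k}$ be the counts just before the $k$-th pull of $a$. Set $F_a(0)=0$ and, for $1\le k\le N_a(\tau)$ and $s\in[0,1]$,
$$F_a(k-1+s)=F_a(k-1)+F(\boldsymbol N^{a,k}+s\boldsymbol e_a)-F(\boldsymbol N^{a,k}).$$
Extend $F_a$ as a constant beyond $N_a(\tau)$. The next lemma is a version of the greedy construction of Edmonds (1970).

**Lemma 2.** Each $F_a(x)$ is a continuous, nondecreasing, concave function of $x^q$. Moreover,
$$\sum_aF_a(N_a(\tau))=F(\boldsymbol N(\tau)),\qquad\sum_aF_a(m_a)\le F(\boldsymbol m)\quad\text{for all }\boldsymbol m .$$

**Proof.** On the $k$-th piece, the right derivative with respect to $x^q$ is the right partial derivative of $f$, with the other counts fixed at $\boldsymbol N^{a,k}$. This derivative is nonnegative and nonincreasing in every coordinate, and $\boldsymbol N^{a,k}$ increases with $k$. This proves concavity. The equality follows by telescoping.

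For the inequality, follow the path $\boldsymbol N(t)\wedge\boldsymbol m$, where $\wedge$ is the coordinatewise minimum. The $k$-th pull of $a$ moves its coordinate from $(k-1)\wedge m_a$ to $k\wedge m_a$, while the other coordinates are at most those of $\boldsymbol N^{a,k}$. The increase in $F$ is therefore at least $F_a(k\wedge m_a)-F_a((k-1)\wedge m_a)$. Summing gives $\sum_aF_a(m_a)\le F(\boldsymbol N(\tau)\wedge\boldsymbol m)\le F(\boldsymbol m)$. ∎

When $F=\sum_ac_ax_a^q$, we instead take $F_a(x)=c_ax^q$ on all of $[0,\infty)$. This agrees with the definition above up to $N_a(\tau)$, and Lemma 2 still holds. In both cases, each $F_a$ satisfies (1).

### B.3 The Spending Path

**Lemma 3.** For small $\delta$, there are a deterministic $\varepsilon=\Theta(\eta)$ and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le4Ke^{-\Omega(L^{1/4})}$ on which the following holds. Write $\theta=1+\varepsilon$. On some interval $[u_0,U]$, there are continuous, nondecreasing, piecewise linear functions $\psi_a$ and a nondecreasing step function $\boldsymbol n(u)\ge n_0\boldsymbol 1$ with
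$$\sum_a\psi_a(u)=u,\qquad\psi_a(u_0)=F_a(n_0),\qquad\boldsymbol n(U)=\boldsymbol N(\tau),$$
such that:

- **(P1)** $\theta^{-1}F_a(n_a(u))\le\psi_a(u)\le\theta F_a(n_a(u))$ for all $a$ and $u$.
- **(P2)** $\sum_a\psi_a'(u)\,n_a(u)/m_a\le\theta I(\boldsymbol n(u))/I(\boldsymbol m)$ for every $\boldsymbol m\in(0,\infty)^K$ and all but finitely many $u$.
- **(P3)** $I(\boldsymbol n(u))\le\theta L$ for $u<U$.

With noiseless costs, $\mathcal E$ depends only on the reward sequences.

**Proof.** *The event.* Let $C_{a,k}$ be the cost of the $k$-th pull of $a$, and let $p_{a,k}=F_a(k)-F_a(k-1)$ be its price. Put $\bar q=\max\{1,q\}$. By (1), $F_a(k-1)\ge(1-1/k)^qF_a(k)$, so
$$p_{a,k}\le\bar qF_a(k)/k.\tag{9}$$
Define, with $0/0=0$,
$$M_a(t)=\sum_{n_0<k\le N_a(t)}\frac{C_{a,k}-p_{a,k}}{F_a(k)} .$$
The value $F_a(k)$ is determined before $C_{a,k}$ is drawn, so $M_a$ is a martingale. Its $k$-th term has range at most $B\bar q/k$, and the squared ranges sum to at most $(B\bar q)^2/n_0$. Hoeffding's lemma and Ville's inequality give
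$$\mathbb P\Bigl(\sup_t|M_a(t)|>\eta\Bigr)\le2\exp\bigl(-2\eta^2n_0/(B\bar q)^2\bigr).$$
Let $\mathcal E$ be the event that $|M_a(t)|\le\eta$ and $|\hat\mu_{a,k}-\mu_a|\le\eta$ for all $a$, all $t$ and all $k\ge n_0$. The probability bound follows from (7) and $\eta^2n_0\ge L^{1/4}$. With noiseless costs, $M_a=0$. On $\mathcal E$, summation by parts against the nondecreasing sequence $F_a(k)$ yields
$$\Bigl|\sum_{n_0<k\le n}(C_{a,k}-p_{a,k})\Bigr|\le2\eta F_a(n)\qquad(n_0\le n\le N_a(\tau)).\tag{10}$$

*The rounds.* On $\mathcal E$, every round has $\hat\imath=i^*$ and $Z_j=(1+O(\eta))I_j(\boldsymbol N)$ for all $j\in\mathcal H_{i^*}$. While all counts are at most $n_1$, we also have $\beta\le(1+O(\eta))L$. If such a round does not stop, its chosen comparison satisfies
$$I_j(\boldsymbol N)\le(1+O(\eta))\min\{I(\boldsymbol N),L\}.\tag{11}$$
Hence $V_j(\boldsymbol N)=\Omega(1/L)$. Arms at the cap contribute only $O(L^{-2})$ to this variance, so
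$$W:=\sum_{a\in S}v_{ja}^2/N_a\ge(1-O(\eta))V_j(\boldsymbol N)>0.\tag{12}$$
By induction, the fallback is never used and all counts stay at most $n_1$.

*The path.* Define the amount paid off for arm $a$ by
$$\psi_a=F_a(n_0)+\sum_{n_0<k\le N_a}C_{a,k}-D_a/N_a .$$
Step 5 leaves $\psi_a$ unchanged, because the pulled arm's balance goes from $0$ to $N_aC$. Perform the subtraction in step 4 continuously. It raises $\psi_a$ by $yv_{ja}^2/N_a$ for each $a\in S$. Use $u=\sum_a\psi_a$ as the parameter, so that rounds with $y=0$ have zero length. Let $\boldsymbol n(u)$ be the counts in the round under way, taken right-continuous, with $\boldsymbol n(U)=\boldsymbol N(\tau)$.

By (9), $0\le D_a/N_a\le C_{a,N_a}\le B\bar qF_a(N_a)/n_0$. Together with (10), this proves (P1). Inequality (11) proves (P3). Within a round, $\psi_a'=v_{ja}^2/(N_aW)$ on $S$ and $\psi_a'=0$ elsewhere. By (12) and (11),
$$\sum_a\psi_a'\frac{N_a}{m_a}\le\frac{V_j(\boldsymbol m)}W\le(1+O(\eta))\frac{I_j(\boldsymbol N)}{I_j(\boldsymbol m)}\le(1+O(\eta))\frac{I(\boldsymbol N)}{I(\boldsymbol m)} .$$
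This is (P2). Take $\varepsilon$ to be a sufficiently large constant times $\eta$. ∎

### B.4 Two Deterministic Inequalities

Write $r=1+1/q$. The first inequality bounds the average information along the path. We prove it by applying (P2) with the algorithm's own earlier counts as the comparison allocation.

**Lemma 4.** Every path as in Lemma 3 satisfies
$$\int_{u_0}^UI(\boldsymbol n(u))\,du\le\Bigl(\frac1r+O\bigl(\varepsilon\log(1/\varepsilon)\bigr)\Bigr)LU .$$

**Proof.** Let $g(u)=I(\boldsymbol n(u))>0$ and $Q(u)=\int_u^Ug$. If $u_0\ge(1-\varepsilon)U$, then (P3) gives $Q(u_0)\le\theta\varepsilon LU$, which suffices. Assume otherwise, and fix $u\in(u_0,U)$.

For $s\ge u$, (P1) and (1) give
$$\psi_a(s)\le\theta^2\bigl(n_a(s)/n_a(u)\bigr)^q\psi_a(u).$$
An arm with $\psi_a(u)=0$ therefore has $\psi_a(U)=0$, and we omit it from the sums below. For every other arm,
$$\frac{n_a(s)}{n_a(u)}\ge\theta^{-2/q}\Bigl(\frac{\psi_a(s)}{\psi_a(u)}\Bigr)^{r-1}.$$
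Apply (P2) at $s$ with $\boldsymbol m=\boldsymbol n(u)$, and integrate over $s\in[u,U]$. With $\kappa=\theta^{1+2/q}$,
$$\begin{aligned}
\kappa\frac{Q(u)}{g(u)}&\ge\sum_a\int_u^U\psi_a'(s)\Bigl(\frac{\psi_a(s)}{\psi_a(u)}\Bigr)^{r-1}ds\\
&=\frac1r\sum_a\psi_a(u)\Bigl[\Bigl(\frac{\psi_a(U)}{\psi_a(u)}\Bigr)^r-1\Bigr]\ \ge\ \frac ur\Bigl[\Bigl(\frac Uu\Bigr)^r-1\Bigr].
\end{aligned}$$
The last step is Jensen's inequality with weights $\psi_a(u)/u$. Since $Q'=-g$ almost everywhere,
$$-\frac{Q'(u)}{Q(u)}\le\kappa\,\frac{ru^{r-1}}{U^r-u^r}.$$
Thus $Q(u)/(U^r-u^r)^\kappa$ is nondecreasing on $[u_0,U)$. Compare its values at $u_0$ and $(1-\varepsilon)U$, and use (P3):
$$Q(u_0)\le\frac{Q((1-\varepsilon)U)}{(1-(1-\varepsilon)^r)^\kappa}\le\frac{\theta\varepsilon LU}{(1-(1-\varepsilon)^r)^\kappa}.$$
As $\kappa=1+O(\varepsilon)$, the denominator is $r\varepsilon\,(1+O(\varepsilon\log(1/\varepsilon)))$. ∎

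The second inequality bounds the spending on one arm beyond a given count.

**Lemma 5.** Let $G(x)$ be a continuous, nondecreasing, concave function of $x^q$ with $G(0)=0$. For $y$ in its range, let $X(y)=\min\{x:G(x)\ge y\}$. For all $m>0$,
$$y-G(m)\le\frac{z_q}m\int_0^yX(s)\,ds.\tag{13}$$
If $G(x)=cx^q$, then also
$$(q+1)y-G(m)\le\frac{q+1}m\int_0^yX(s)\,ds.\tag{14}$$

**Proof.** Assume $y>0$, as both claims are otherwise trivial, and let $n=X(y)$. Then
$$\int_0^yX=\int_0^nx\,dG(x),\qquad y-G(m)\le\int_0^n\mathbf 1_{\{x>m\}}\,dG(x).$$
The density of $dG$ with respect to $d(x^q)$ is nonnegative and nonincreasing. On $[0,n]$, the measure $dG$ is therefore a nonnegative mixture of the measures $\mathbf 1_{\{x\le s\}}\,d(x^q)$ with $s\le n$. By linearity, it suffices to check
$$s^q-m^q\le\frac{z_q}m\cdot\frac{s^{q+1}}r\qquad(s\ge m).$$
With $z=m/s$, this reads $z(1-z^q)\le z_q/r$. The left side is maximized at $z=z_q$, where equality holds. This proves (13).

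If $G=cx^q$, put $z=m/n$. Then $G(m)=yz^q$ and $\int_0^yX=ny/r$. So (14) reads $q+1\le z^q+q/z$, which is the weighted AM–GM inequality. ∎

### B.5 Proof of Theorem 4

Work first on $\mathcal E$, and fix any $\boldsymbol m$ with $I(\boldsymbol m)\ge L$. By (3), $n_0/m_a=O(\eta)$. Let $X_a$ be the inverse of $F_a$ as in Lemma 5, and let $y_a=\psi_a(U)/\theta$.

By (P1), $y_a$ lies in the range of $F_a$, and $X_a(\psi_a(u)/\theta)\le n_a(u)$. Also, $X_a\le n_0$ on $[0,F_a(n_0)]$. Therefore
$$\theta\int_0^{y_a}X_a=\int_0^{\psi_a(U)}X_a(s/\theta)\,ds\le n_0\psi_a(u_0)+\int_{u_0}^U\psi_a'(u)\,n_a(u)\,du .$$
Write $\omega=L^{-1/4}\log L$. Divide by $m_a$, sum over the arms, and apply (P2) and Lemma 4:
$$\theta\sum_a\frac1{m_a}\int_0^{y_a}X_a\le O(\eta)U+\frac\theta L\int_{u_0}^UI(\boldsymbol n(u))\,du\le\Bigl(\frac1r+O(\omega)\Bigr)U.\tag{15}$$
Now sum (13) over the arms. Lemma 2 and (15) give
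$$U-\theta F(\boldsymbol m)\le\bigl(z_q/r+O(\omega)\bigr)U .$$
Since $1-z_q/r=1/\rho_q$, we get $U\le(\rho_q+O(\omega))F(\boldsymbol m)$. By Lemma 2 and (P1), $F(\boldsymbol N(\tau))\le\theta U$. Taking the infimum over $\boldsymbol m$ yields
$$F(\boldsymbol N(\tau))\le(\rho_q+O(\omega))\,\mathrm{OPT}_\delta(F)\qquad\text{on }\mathcal E.\tag{16}$$

If $F=\sum_ac_ax_a^q$, sum (14) instead. This gives $(q+1)U-\theta F(\boldsymbol m)\le(q+O(\omega))U$, so (16) holds with $1$ in place of $\rho_q$. With noiseless costs, $J(\tau)=F(\boldsymbol N(\tau))$ and $\mathcal E$ does not depend on $F$. This proves the simultaneous assertion.

It remains to bound the expected cost on $\mathcal E^c$. For small $\delta$, (3) gives $\mathrm{OPT}_\delta(F)\ge F(\boldsymbol 1)$. By (8) and (1), $F(\boldsymbol N(\tau))\le\bar n^q\,\mathrm{OPT}_\delta(F)$. By Cauchy–Schwarz,
$$\mathbb E[\bar n^q\mathbf 1_{\mathcal E^c}]\le\sqrt{\mathbb E[\bar n^{2q}]\,\mathbb P(\mathcal E^c)}=O(L^{2q})\,e^{-\Omega(L^{1/4})}=O(\omega).$$
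Combining this with (16) and (2) proves both bounds in expectation. ∎

## C Proof of Theorem 5

*The limit.* Use the same reward and cost sequences for all $\delta$, and condition on the strong law of large numbers. All empirical means are then bounded, so the first elimination requires $\Omega(L)$ pulls. The sampling rule keeps the values $\sigma_aN_a$ of the active arms within $O(1)$ of a common level $s$, and $t=O(s)$.

From the first elimination onward, every count is $\Omega(L)$ and every empirical mean has error $o(1)$. In particular, arm 1 leads and is never eliminated. For an active arm $a\ne1$, the Chernoff statistic is
$$(1+o(1))\frac{\Delta_a^2}{2(\sigma_1/s+\sigma_a/s)}=(1+o(1))\frac s{s_a},$$
and the threshold is $L+O(\log s)$. Thus arm $a$ leaves at level $(1+o(1))s_aL$, having cost $(1+o(1))\sigma_as_aL$. Arm 1 is sampled until its last rival leaves. This gives $T_{\mathsf{CO}}$.

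*Upper bound.* Take any $\boldsymbol m$ with $I(\boldsymbol m)\ge1$, and put $h_a=c_am_a$ and $H=\sum_ah_a$. The constraint on $\boldsymbol m$ gives $s_a\le(\sigma_1+\sigma_a)/(1/m_1+1/m_a)$. By Cauchy–Schwarz,
$$\sigma_1s_a\le\frac{(\sigma_1+\sigma_a)^2}{1/m_1+1/m_a}\le h_1+h_a\le H .$$
The sum $1/m_1+1/m_a$ is at least both $1/m_a$ and $2/\sqrt{m_1m_a}$, so
$$\sigma_as_a\le h_a+\tfrac12\sqrt{h_1h_a}.$$
Finally,
$$\sum_{a\ne1}\sqrt{h_1h_a}\le\sqrt{(K-1)h_1(H-h_1)}\le\tfrac12\sqrt{K-1}\,H .$$
Hence $T_{\mathsf{CO}}\le(2+\sqrt{K-1}/4)H$. The infimum of $H$ is $T^*(\boldsymbol\mu)$.

*Lower bound.* Let $k=K-1$. Give every suboptimal arm the same gap $\Delta$ and cost $1/k$, and set $c_1=1$. Then
$$T_{\mathsf{CO}}=\frac2{\Delta^2}(1+k^{-1/2})(1+k^{1/2}).$$
The uniform allocation $m_a=4/\Delta^2$ has information $1$ and cost $8/\Delta^2$. Therefore $T_{\mathsf{CO}}/T^*(\boldsymbol\mu)\ge(\sqrt k+2)/4$. ∎
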